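# How much faster is scale-invariant pre-training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahamsen, Ding, Goldshlager and Lin observed numerically that a neural wave function is pre-trained faster when the squared error is replaced by a scale-invariant loss. We determine the size of this speed-up in the kernel regime. Suppose the target has spectral exponent $a$ and the initial state has spectral exponent $b<a$. After $m$ steps of gradient descent, the squared sine of the angle to the target is $\Theta(m^{-b})$ for the squared error and $\Theta(m^{-a/(1+a-b)})$ for the scale-invariant loss. The second rate is always faster. For a target in the tangent space, the scale-invariant rate is $O(m^{-1/2})$ for every kernel and every initial state. The best iterate of the directionally unbiased stochastic algorithm attains this rate with two samples per step and no sampled estimate of the norm. For finite tanh networks of polynomial width, the speed-up can exceed any fixed power of the input dimension.

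## 1. Introduction

A variational Monte Carlo (VMC) simulation with a neural wave function usually begins with supervised pre-training, in which a randomly initialized network $\psi_\theta$ is fitted to an approximate ground state $\varphi$. The standard loss is the squared error. Since multiples of a wave function describe the same state, Abrahamsen, Ding, Goldshlager and Lin [1] proposed a loss that depends only on the angle between $\psi_\theta$ and $\varphi$.

The evidence in [1] that scale invariance helps is an experiment, in which the angle decreases faster with the new loss. The theorem in [1] gives convergence to a stationary point at the usual nonconvex rate, and does not distinguish the two losses. This leaves a natural question.

> Given the same Ansatz, initial state and target, how much faster does the angle decrease when the loss is scale-invariant?

One might expect at most a constant factor, since only one of infinitely many degrees of freedom has been removed. We show that the exponent of convergence changes, and we compute the new exponent.

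Informally, the reason is as follows. A random network has components that gradient descent can alter only very slowly. The squared error fixes the scale of $\psi_\theta$, so it must cancel these components. The scale-invariant loss can instead amplify the component along the target until the others are negligible. Amplification has a cost, because the gradient shrinks as the norm grows. The exponent is set by the balance between these two effects.

We first treat the linearized Ansatz, where we prove matching upper and lower bounds (Theorem 3.2), bounds that hold for every initial state (Theorem 3.3), and a global rate for the stochastic algorithm of [1] (Theorem 3.5). We then separate the two losses for a nonlinear network of finite width (Theorem 3.6).

### 1.1. Related works

The convergence theorems for VMC and pre-training in [1, 2, 3] concern stationarity. Scaling laws for the lazy training of neural quantum states are studied in [4] in the setting of energy minimization. We know of no earlier comparison of the convergence exponents of the two pre-training losses.

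#### 1.1.1. Normalized least squares

The closest results concern batch normalization. Kohler et al. [5] reduce normalized least squares to a generalized Rayleigh quotient and prove linear convergence with an adaptive learning rate. Cai, Li and Shen [6] treat constant learning rates. They prove a local acceleration over ordinary least squares, because removing the scale direction improves the condition number by eigenvalue interlacing.

These rates require the spectrum to be bounded away from zero. In our setting it reaches zero, and removing one direction leaves the condition number infinite. The acceleration proved here comes from unbounded growth of the norm.

#### 1.1.2. Initialization in the kernel regime

Wide networks are described by their linearization [7, 8]. For the squared error, rates under power-law spectral conditions are well understood [9], and Theorem 3.2(1) is a routine instance of that theory.

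A random initial output is known to be harmful in this regime [10]. Chen, Li and Lin [11] show that it causes a curse of dimensionality even for smooth targets. The known remedy is to mirror the network so that its initial output is zero [10]. We show that the scale-invariant loss gives a dimension-free rate without changing the network.

#### 1.1.3. Origins of the techniques

Measuring progress against a fixed comparison vector is Novikoff's perceptron argument [12], used for wide networks in [13]. Orthogonality of the gradient to the scale direction is standard [14, 15]. That a diverging norm can erase the initialization is familiar from separable logistic regression [16], and Hermite expansions are a standard source of lower bounds for linearized networks [17]. Our main technical step combines the first two ideas at both ends of the trajectory, which determines the norm up to constants.

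## 2. Supervised pre-training

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of the real space $L^2(\Omega,\rho)$, where $\rho$ is a probability measure. Parameters lie in a separable Hilbert space with norm $|\cdot|$. For a target with $\|\varphi\|=1$, the scale-invariant loss of [1, Problem 3.1] and the standard loss are

$$
L(\theta)=-\frac{\langle\varphi,\psi_\theta\rangle}{\|\psi_\theta\|},
\qquad
L_{\rm std}(\theta)=\tfrac12\|\psi_\theta-\varphi\|^2 .
$$

For $\psi\ne0$ we write

$$
r=\|\psi\|,\quad u=\psi/r,\quad \ell=1-\langle\varphi,u\rangle,\quad
e=\varphi-\langle\varphi,u\rangle u,\quad s=\|e\|=\sin\angle(\varphi,\psi).
$$

Then

$$
\langle e,\psi\rangle=0,\qquad \langle e,\varphi\rangle=s^2=\ell(2-\ell),\qquad \|u-\varphi\|^2=2\ell. \tag{1}
$$

A subscript $m$ indicates the value at the $m$-th iterate $\psi_m$. As in [1, Figure 1], both losses are judged by the angle $s_m$.

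### 2.1. The linearized Ansatz

**Problem 2.1 (Pre-training in the kernel regime).** Let

$$
\psi_\theta=\psi_0+A\theta,
$$

where $A$ is linear, $\|A\|\le1$, $\|\psi_0\|=1$ and $\langle\varphi,\psi_0\rangle\ge0$. Starting from $\theta_0=0$, minimize $\sin\angle(\varphi,\psi_\theta)$.

The three conditions fix the units of $\theta$ and $\psi$ and the sign of the target. For a network, $A$ is the Jacobian at initialization and $K=AA^*$ is the neural tangent kernel. Gradient descent on $L$ with learning rates $\eta_m$ reads

$$
\theta_{m+1}=\theta_m+\frac{\eta_m}{r_m}A^*e_m. \tag{2}
$$

### 2.2. Spectral exponents

We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants. A nonzero function $f$ has **exponent** $b\in[0,1)$ if

$$
\|\mathbf 1_{[0,\lambda]}(K)f\|^2\asymp\lambda^b\qquad(0<\lambda\le1).
$$

It has **exponent 1** if it lies in the range of $A$. Exponent $0$ means that $f$ has a component in $\ker K$.

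For example, let $K$ have eigenvalues $i^{-\alpha}$, and let $f$ have independent centered Gaussian coefficients of variance $i^{-\beta}$, where $1<\beta<1+\alpha$. The law of large numbers shows that $f$ almost surely has exponent $(\beta-1)/\alpha$.

We use the family of norms

$$
N_\lambda(f)^2=\langle f,(K+\lambda)^{-1}f\rangle=\min_v\Big(|v|^2+\lambda^{-1}\|f-Av\|^2\Big). \tag{3}
$$

The minimum is attained at $v=A^*(K+\lambda)^{-1}f$. In particular, $N_\lambda(Av)\le|v|$ and $N_\lambda(f)\le\|f\|/\sqrt\lambda$.

**Lemma 2.2.** Let $f$ have exponent $b\in[0,1]$.

1. $N_\lambda(f)^2\asymp\lambda^{b-1}$ for $0<\lambda\le1$.
2. For fixed $0<\eta\le1$, $\|(I-\eta K)^mf\|^2\lesssim m^{-b}$. The reverse bound holds if $b<1$.
3. If $b>0$ and $0<\epsilon\le1$, there are $w$ and $R\ge1$ with $|w|\le R$, $\|Aw-f\|^2\le\epsilon/8$ and $R^2\asymp\epsilon^{1-1/b}$.

These standard facts are proved in Appendix A.

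## 3. Theoretical results

### 3.1. The exact convergence exponent

We consider targets that are smoother than the initial state.

**Condition 3.1.** The target $\varphi$ has exponent $a$ and the initial state $\psi_0$ has exponent $b$, where $0\le b<a\le1$.

**Theorem 3.2.** Consider Problem 2.1 under Condition 3.1. The following hold as $m\to\infty$.

1. Gradient descent on $L_{\rm std}$ with any constant learning rate in $(0,1]$ satisfies
$$s_m^2\asymp m^{-b}.$$
2. There is $\eta_*>0$ such that gradient descent on $L$ with any constant learning rate in $(0,\eta_*]$ satisfies
$$
s_m^2\asymp m^{-\frac{a}{1+a-b}},\qquad \|\psi_m\|^2\asymp m^{\frac{a-b}{1+a-b}}.
$$

The proof is in Appendix C. The upper and lower bounds hold for every instance satisfying Condition 3.1, with constants depending on the instance and the learning rate. The gain in the exponent is

$$
\frac{a}{1+a-b}-b=\frac{(a-b)(1-b)}{1+a-b}>0.
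$$

As $b\to0$, the standard exponent tends to zero, while the scale-invariant exponent stays above $a/(1+a)$.

Small $b$ is the relevant case in high dimension. For wide ReLU networks on a domain in $\mathbb R^d$, the critical smoothness index of the random initial output, which plays the role of $b$, is $3/(d+1)$ [11]. With $a=1$ and $b=0.1$, the two rates are $m^{-0.1}$ and approximately $m^{-0.53}$.

### 3.2. Bounds for every initial state

**Theorem 3.3.** Consider iteration (2) for Problem 2.1, with no spectral assumption on $\psi_0$.

1. There are absolute constants $c,C>0$ such that, if $\varphi=Aw$ with $|w|\le R$ and $\eta_m=\eta\le c/R^2$, then
$$s_M^2\le\frac{CR^{3/2}}{\sqrt{\eta M}}\qquad(M\ge1).$$
2. If $\varphi$ has exponent $a\in(0,1]$ and $\eta_m=\|\psi_m\|^2/8$, then
$$s_M^2\lesssim\Big(\frac{\log M}{M}\Big)^a\qquad(M\ge2),$$
with a constant independent of $\psi_0$.

The proof is in Appendix B. Theorem 3.2 with $a=1$ and $b=0$ shows that the exponent $1/2$ is optimal, and that the standard loss admits no such bound.

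The second part removes the cost of norm growth. Up to a logarithm, it matches the bound $M^{-a}$ that the standard loss attains from a zero initial state. An adaptive learning rate was used for the well-conditioned problem in [5].

### 3.3. The directionally unbiased estimator

The gain persists when the gradient is sampled.

**Condition 3.4.** We have $(A\theta)(x)=\langle F(x),\theta\rangle$ with $|F(x)|\le1$, and $|\psi_0(x)|\le z$ for all $x$. The target is $\varphi=Aw$ with $|w|\le R$.

The normalizations force $z,R\ge1$. Given independent samples $X_1,\dots,X_n\sim\rho$, put $\Delta_{ij}=\psi(X_i)\varphi(X_j)-\psi(X_j)\varphi(X_i)$ and

$$
h=\binom n2^{-1}\sum_{i<j}\tfrac12\Delta_{ij}\big(\psi(X_i)F(X_j)-\psi(X_j)F(X_i)\big). \tag{4}
$$

The estimator of [1] is $G=-h/\widetilde Z^3$, where $\widetilde Z$ stands in for $\|\psi\|$. We run Algorithm 2 of [1] with an explicit choice of $\widetilde Z$:

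$$
\widetilde Z_m=z+|\theta_m|,\qquad \theta_{m+1}=\theta_m+\eta\,h_m/\widetilde Z_m^3. \tag{5}
$$

Each step uses fresh samples. If $\psi_m=0$, we set $e_m=\varphi$ and $s_m=1$.

**Theorem 3.5.** There are absolute constants $c,C>0$ with the following property. Consider Problem 2.1 under Condition 3.4, and run (5) with $n\ge2$ and $0<\eta\le c/(zR)^2$. With probability at least $0.9$, for every $\epsilon\in(0,1]$ there is an index

$$
m\le \frac{Cz^3R^3\,N_{\epsilon/R^2}(\psi_0)^2}{\eta\,\epsilon}\le\frac{Cz^3R^5}{\eta\,\epsilon^2}
$$

such that $s_m^2<\epsilon$.

The proof is in Appendix D. On this event, $\min_{m\le M}s_m^2=O(M^{-1/2})$. If $\psi_0$ has exponent $b<1$, the bound improves to $O(M^{-1/(2-b)})$, the exact-gradient rate of Theorem 3.2.

Theorem 4.9 of [1] covers nonlinear Ansätze, but it bounds only the gradient, and it assumes that $\|\psi_m\|/\widetilde Z_m$ stays bounded above and below. Theorem 3.5 bounds the angle itself and makes no assumption on this ratio.

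### 3.4. A separation for finite networks

Let $\rho$ be the standard Gaussian measure on $\mathbb R^d$, let $\sigma=\tanh$, and consider

$$
\psi_\theta(x)=\frac1{\sqrt J}\sum_{j=1}^J\alpha_j\,\sigma\big((\vartheta_j+\theta^{(j)})\cdot x\big). \tag{6}
$$

The signs $\alpha_j\in\{\pm1\}$ and the unit vectors $\vartheta_j\in\mathbb R^d$ are independent and uniform. The parameters $\theta=(\theta^{(1)},\dots,\theta^{(J)})$ are trained from $0$. We take any fixed unit-norm target of the form

$$
\varphi(x)=\mathbb E_\vartheta\big[\sigma'(\vartheta\cdot x)\,\mathbf v(\vartheta)\cdot x\big],\qquad |\mathbf v(\vartheta)|\le R,\quad R\ge1. \tag{7}
$$

For example, a constant $\mathbf v$ gives a linear function times a radial function, as in a $p$-orbital.

**Theorem 3.6.** Consider the network (6) and the target (7).

1. There are absolute constants $c,C>0$ with the following property. If $0<\epsilon\le1$, $d\ge C$ and $J\ge CR^6/\epsilon^3$, then with probability at least $0.9$, gradient descent on $L$ with learning rate $c/R^2$ reaches $s_m^2\le\epsilon$ within $CR^5/\epsilon^2$ steps.
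2. For every integer $p\ge1$ there are $\epsilon_p,c_p,d_p>0$ with the following property. If $d\ge d_p$ and $J\ge d^{2p+1}$, then with probability at least $0.9$, gradient descent on $L_{\rm std}$ with any learning rates in $(0,1]$ has $s_m^2>\epsilon_p$ for all $m\le c_pd^p$.

The proof is in Appendix E. Fix $p$ and $R$, take $J=d^{2p+1}$, and let $d$ grow. On the same network, accuracy $\epsilon_p$ takes $O(1)$ steps with the scale-invariant loss and $\Omega(d^p)$ steps with the standard loss.

## 4. Conclusion

In the kernel regime, when the target is smoother than the initial state, scale invariance changes the convergence exponent of pre-training from $b$ to $a/(1+a-b)$. The speed-up is accompanied by power-law growth of $\|\psi_m\|$, which can be checked in a simulation. Theorem 3.3 also suggests increasing the learning rate in proportion to $\|\psi_m\|^2$.

Our results concern the loss analyzed in [1]. The experiment in [1] uses a column-wise variant on FermiNet orbitals, and we do not claim that our exponents describe that run. We have not determined the rate for constant learning rates when $a\le b$.

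## Appendix A. Proof of Lemma 2.2

Let $\mu$ be the spectral measure of $f$ with respect to $K$.

**Part 1.** For $b<1$,

$$
\frac{\mu([0,\lambda])}{2\lambda}\le N_\lambda(f)^2=\int_0^\infty\frac{\mu([0,t])}{(t+\lambda)^2}\,dt\lesssim\lambda^{b-1}.
$$

For $f=Aw$ we have $\|f\|^2/2\le N_\lambda(f)^2\le|w|^2$.

**Part 2.** The inequality $(1-\eta t)^{2m}\le(1+2\eta mt)^{-1}$ on $[0,1]$ gives $\|(I-\eta K)^mf\|^2\le\lambda N_\lambda(f)^2$ with $\lambda=1/(2\eta m)$. Restricting the spectral integral to $[0,1/(2m)]$ gives the lower bound $\mu([0,1/(2m)])/4$.

**Part 3.** Take $\lambda=c\,\epsilon^{1/b}$, with $c\le1$ small enough that $\lambda N_\lambda(f)^2\le\epsilon/8$. Let $w$ be the minimizer in (3), and let $R=\max\{1,N_\lambda(f)\}$. ∎

## Appendix B. Proof of Theorem 3.3

The functional $\psi\mapsto\ell$ has gradient $-e/r$. Writing $f_\perp=f-\langle u,f\rangle u$, its second derivative satisfies

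$$
|D^2\ell[f,f]|=\frac{\big|2\langle u,f\rangle\langle\varphi,f_\perp\rangle+\|f_\perp\|^2\langle\varphi,u\rangle\big|}{r^2}\le\frac{2\|f\|^2}{r^2}. \tag{8}
$$

We first prove the main lemma. It allows gradient errors and any value of $r_0$, as needed in Appendix E.

**Lemma B.1.** Let $\psi_\theta=\psi_0+A\theta$ with $\|A\|\le1$, $\psi_0\ne0$ and $\ell_0\le3/2$. Let $0<\epsilon\le1$, $R\ge1$, $|w|\le R$ and $\|Aw-\varphi\|^2\le\epsilon/8$. Consider

$$
\theta_0=0,\qquad\theta_{m+1}=\theta_m+\omega_mp_m,\qquad p_m=A^*e_m+\xi_m .
$$

Suppose that, for all $m<T$,

$$
\ell_m\ge\epsilon,\qquad 0<\omega_m\le r_m/8,\qquad|\xi_m|\le\epsilon/(64R).
$$

Put $D_T=|\theta_T|$ and $S_T=\sum_{m<T}\omega_m\ell_m$. Then:

- (i) $|\theta_{m+1}-\theta_m|^2\le2\omega_mr_m(\ell_m-\ell_{m+1})$ for $m<T$;
- (ii) $S_T\le5RD_T$;
- (iii) $D_T\le48\,N_{\epsilon/R^2}(\psi_0)$;
- (iv) $D_T\le48\,R\,r_T$.

When $\xi_m=0$, statement (i) requires only $0<\omega_m\le r_m/8$.

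*Proof.* **(i) and (ii).** Assume inductively that $\ell_m\le3/2$. Then $s_m^2\ge\ell_m/2\ge\epsilon/2$, so $\|Aw-\varphi\|\le s_m/2$. By (1),

$$
\langle p_m,w\rangle\ge\frac{s_m^2}2-\frac{\epsilon}{64}\ge\frac{\ell_m}5. \tag{9}
$$

Hence $|p_m|\ge\epsilon/(5R)\ge4|\xi_m|$, and so $\langle A^*e_m,p_m\rangle\ge\frac34|p_m|^2$. This last inequality is automatic when $\xi_m=0$.

Since $|p_m|\le2$, the norm is at least $3r_m/4$ on the segment from $\psi_m$ to $\psi_{m+1}$. Taylor's theorem and (8) give

$$
\ell_{m+1}\le\ell_m-\frac{3\omega_m|p_m|^2}{4r_m}+\frac{2\omega_m^2|p_m|^2}{r_m^2}\le\ell_m-\frac{\omega_m|p_m|^2}{2r_m}.
$$

This proves (i) and closes the induction. Summing (9) yields

$$
\sum_{j\le m<k}\omega_m\ell_m\le5R|\theta_k-\theta_j|\qquad(j\le k\le T), \tag{10}
$$

which contains (ii).

**(iii).** Let $N=N_{\epsilon/R^2}(\psi_0)$. By (3), $\psi_0=Av+\zeta$ with $|v|\le N$ and $\|\zeta\|\le N\sqrt\epsilon/R$. Put $y_m=\theta_m+v$, and let $Y=\max_{m\le T}|y_m|$ be attained at $k$.

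Since $Ay_m=\psi_m-\zeta$ and $e_m\perp\psi_m$, for $m<T$ we have

$$
\langle p_m,y_m\rangle=-\langle e_m,\zeta\rangle+\langle\xi_m,y_m\rangle\le\frac{\ell_m}R\Big(\sqrt2N+\frac Y{64}\Big).
$$

Also $r_m\le Y+N$, so (i) gives $\sum_{m<k}|\theta_{m+1}-\theta_m|^2\le\frac38(Y+N)^2$. Sum the increments of $|y_m|^2$ over $m<k$, and use $S_k\le5R(Y+N)$:

$$
Y^2\le N^2+10\Big(\sqrt2N+\frac Y{64}\Big)(Y+N)+\frac38(Y+N)^2 .
$$

This quadratic inequality forces $Y\le40N$. Thus $D_T\le41N$.

**(iv).** We now measure distances from the final iterate. Let $X=\max_{m\le T}|\theta_T-\theta_m|$ be attained at $j$. For $m<T$, (1) and $\ell_T\le\ell_m$ give

$$
\langle A^*e_m,\theta_T-\theta_m\rangle=\langle e_m,\psi_T\rangle=r_T\langle e_m,u_T-u_m\rangle\le4r_T\ell_m .
$$

Therefore

$$
|\theta_T-\theta_m|^2-|\theta_T-\theta_{m+1}|^2\le2\omega_m\langle p_m,\theta_T-\theta_m\rangle\le2\omega_m\ell_m\Big(4r_T+\frac X{64R}\Big).
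$$

Summing over $j\le m<T$ and using (10) gives $X^2\le40Rr_TX+\frac{10}{64}X^2$. Hence $D_T\le X\le48Rr_T$. ∎

Since $|r_T-r_0|\le D_T$ and $N_{\epsilon/R^2}(\psi_0)\le Rr_0/\sqrt\epsilon$, the lemma implies

$$
D_T\le\frac{48Rr_0}{\sqrt\epsilon},\qquad\frac{r_0}{49R}\le r_T\le\frac{49Rr_0}{\sqrt\epsilon}. \tag{11}
$$

The same bounds hold at all earlier indices. If $\omega_m=\eta/r_m$, then $\eta T\epsilon\le S_T\max_{m<T}r_m$, so

$$
T\le\frac{CR^3r_0^2}{\eta\epsilon^2} \tag{12}
$$

for an absolute constant $C$.

*Proof of Theorem 3.3.* Here $r_0=1$, $\ell_0\le1$ and $\xi_m=0$. We may assume $\ell_m>0$ for all $m\le M$, since otherwise the iteration has stopped at the target.

**Part 1.** Take $c=1/(8\cdot49^2)$. Suppose $\omega_m\le r_m/8$ for $m<T$. By (i), the loss is nonincreasing up to time $T$, so the lemma applies with $\epsilon=\ell_T$. Then (11) gives $r_T\ge1/(49R)$, and hence $\omega_T=\eta/r_T\le r_T/8$. The step condition therefore holds at all times. Now use (12) with $T=M$ and $\epsilon=\ell_M$, together with $s_M^2\le2\ell_M$.

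**Part 2.** Here $\omega_m=r_m/8$, so the loss is nonincreasing. Take $\epsilon=\ell_M$ and choose $w,R$ by Lemma 2.2(3). Statements (ii) and (iv) give $S_T\le240R^2r_T$, so for $T<M$,

$$
S_{T+1}=S_T+\frac{r_T\ell_T}8\ge\Big(1+\frac\epsilon{1920R^2}\Big)S_T .
$$

We have $S_1\ge\epsilon/8$ and $S_M\le240R^2/\sqrt\epsilon$. Consequently

$$
M\lesssim R^2\epsilon^{-1}\log(2R/\epsilon)\lesssim\epsilon^{-1/a}\log(2/\epsilon).
$$

If $\epsilon\le M^{-a}$, the claim holds already. Otherwise $\log(2/\epsilon)\lesssim\log M$, and the claim follows from the last display. ∎

## Appendix C. Proof of Theorem 3.2

**Part 1.** Let $P=I-\eta K$. The residual is $f_m=\psi_m-\varphi=P^m(\psi_0-\varphi)$. Since $b<a$, Lemma 2.2(2) gives $\|f_m\|^2\asymp m^{-b}$. Moreover,

$$
|\langle f_m,\varphi\rangle|\le\|P^{\lfloor m/2\rfloor}(\psi_0-\varphi)\|\,\|P^{\lceil m/2\rceil}\varphi\|\lesssim m^{-(a+b)/2}=o(\|f_m\|).
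$$

Hence $\|\psi_m\|\asymp1$ and

$$
s_m^2=\frac{\|f_m\|^2-\langle f_m,\varphi\rangle^2}{\|\psi_m\|^2}\asymp m^{-b}.
$$

**Part 2.** In this part, constants depend only on $A$, $\varphi$ and $\psi_0$. From $r_Tu_T=\psi_0+A\theta_T$, (1) and (3), we obtain

$$
\big|r_TN_\lambda(\varphi)-N_\lambda(\psi_0)\big|\le D_T+r_T\sqrt{2\ell_T/\lambda}\qquad(\lambda>0). \tag{13}
$$

This implies $\ell_T>0$. Indeed, if $\ell_T=0$, then (13) would contradict Lemma 2.2(1) as $\lambda\to0$, because $b<a$.

*Step 1: a lower bound on the norm.* Suppose $\eta\le r_m^2/8$ for all $m<T$. The loss is then nonincreasing up to time $T$. Set

$$
\tau=\tau_T=\ell_T^{1/a}\in(0,1].
$$

Apply Lemma B.1 with $\epsilon=\ell_T$ and with $w,R$ from Lemma 2.2(3). Then $R\asymp\tau^{(a-1)/2}$ and $\epsilon/R^2\asymp\tau$, so

$$
D_T\lesssim\tau^{(b-1)/2},\qquad D_T\lesssim r_T\,\tau^{(a-1)/2},\qquad S_T\lesssim\tau^{(a+b)/2-1}. \tag{14}
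$$

Taking $\lambda=\tau$ in (13) and using the middle bound gives $\tau^{(b-1)/2}\lesssim r_T\tau^{(a-1)/2}$. Thus

$$
r_T\gtrsim\tau^{(b-a)/2}. \tag{15}
$$

In particular, $r_T\ge r_*$ for some $r_*>0$ independent of $T$ and $\eta$. Set $\eta_*=r_*^2/8$. For $\eta\le\eta_*$, induction shows that the step condition, (14) and (15) hold for every $T$.

*Step 2: matching bounds on the norm and the displacement.* Take $\lambda=\Lambda\tau\le1$ in (13). The ratio of $\sqrt{2\ell_T/\lambda}$ to $N_\lambda(\varphi)$ is $O(\Lambda^{-a/2})$. Hence there are constants $\Lambda_0\ge1$ and $c,C>0$ such that

$$
c\,r_T(\Lambda\tau)^{(a-1)/2}\le D_T+C(\Lambda\tau)^{(b-1)/2}\qquad(\Lambda_0\le\Lambda\le1/\tau). \tag{16}
$$

If $\tau\le1/\Lambda_0$, take $\Lambda=\Lambda_0$ and use (14) to get $r_T\lesssim\tau^{(b-a)/2}$. Otherwise the same bound follows from $r_T\le1+D_T\lesssim1$. Together with (15), this gives

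$$
r_T\asymp\tau_T^{(b-a)/2}\qquad\text{for all }T. \tag{17}
$$

Substituting (15) into (16) gives

$$
D_T\ge\tau^{(b-1)/2}\big(c'\Lambda^{(a-1)/2}-C\Lambda^{(b-1)/2}\big).
$$

Since $a>b$, the bracket is positive for a sufficiently large fixed $\Lambda$. Therefore

$$
D_T\asymp\tau_T^{(b-1)/2}\qquad\text{whenever }\tau_T\text{ is sufficiently small}. \tag{18}
$$

*Step 3: the upper bound on the loss.* The sequence $\tau_m$ is nonincreasing, so (17) gives $\max_{m<T}r_m\lesssim\tau_T^{(b-a)/2}$. By (14),

$$
\eta T\,\tau_T^a\le S_T\max_{m<T}r_m\lesssim\tau_T^{b-1}.
$$

Thus $\eta T\lesssim\tau_T^{-(1+a-b)}$. In particular $\ell_T\to0$, and $D_T\to\infty$ by (18).

*Step 4: the lower bound on the loss.* Fix a large constant $Q$, and let $j\le T$ be the first index with $\ell_j\le Q\ell_T$. For large $T$ we have $j\ge1$ and $\ell_{j-1}>Q\ell_T$. By (14) and (18),

$$
D_{j-1}\lesssim Q^{-(1-b)/(2a)}D_T .
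$$

Choose $Q$ so that $D_{j-1}\le D_T/4$. A single step has length at most $\eta/r_*$, which is at most $D_T/4$ for large $T$. Hence $|\theta_T-\theta_j|\ge D_T/2$. Cauchy–Schwarz and Lemma B.1(i) now give

$$
\frac{D_T^2}4\le T\sum_{j\le m<T}|\theta_{m+1}-\theta_m|^2\le2\eta T\ell_j\le2Q\,\eta T\,\tau_T^a .
$$

By (18), $\eta T\gtrsim\tau_T^{-(1+a-b)}$.

Steps 3 and 4 show that $\tau_T\asymp(\eta T)^{-1/(1+a-b)}$. Both claims follow from $s_T^2\asymp\ell_T=\tau_T^a$ and (17). ∎

## Appendix D. Proof of Theorem 3.5

The loss need not decrease along the stochastic iteration. We therefore track the distance $\delta_m=r_ms_m$ from $\psi_m$ to the line $\mathbb R\varphi$. In this appendix,

$$
\gamma_m=\eta/\widetilde Z_m^3,\qquad S_T=\sum_{m<T}\gamma_m\delta_m^2,\qquad D_T=|\theta_T|,
$$

and $\mathbb E_m$ is expectation conditional on the samples used before step $m$.

*Step 1: moments.* Expanding (4) gives

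$$
\mathbb E_mh_m=r_m^2A^*e_m,\qquad\mathbb E_m\Delta_{ij}^2=2\delta_m^2.
$$

Condition 3.4 gives $|\psi_m(x)|\le\widetilde Z_m$. Also,

$$
\big\langle\psi_m(X_i)F(X_j)-\psi_m(X_j)F(X_i),\theta_m\big\rangle=\psi_m(X_j)\psi_0(X_i)-\psi_m(X_i)\psi_0(X_j).
$$

Jensen's inequality for the average over pairs therefore yields

$$
\mathbb E_m|h_m|^2\le2\widetilde Z_m^2\delta_m^2,\qquad\mathbb E_m\langle h_m,\theta_m\rangle^2\le2z^2\widetilde Z_m^2\delta_m^2. \tag{19}
$$

*Step 2: the accumulated noise.* Define

$$
U_T=\sum_{m<T}\gamma_m(h_m-\mathbb E_mh_m),\quad
W_T=\sum_{m<T}\gamma_m\langle h_m-\mathbb E_mh_m,\theta_m\rangle,\quad
V_T=\sum_{m<T}\gamma_m^2|h_m|^2 .
$$

The processes $U$ and $W$ are martingales. Since $\gamma_m\widetilde Z_m^2\le\eta$, (19) bounds the conditional second moments of their increments by $2\eta z^2(S_{m+1}-S_m)$. The same quantity bounds the conditional mean of the increment of $V$.

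For $k\ge0$, let $T_k$ be the first $m$ with $1+S_{m+1}\ge2^{k+1}$, or infinity if there is none. This is a stopping time, because $S_{m+1}$ is known before step $m$. Put $\kappa=1/(100R)$. Doob's inequality for $U,W$ and Markov's inequality for $V$ give

$$
\mathbb P\Big(\sup_{T\le T_k}\max\{|U_T|,|W_T|,\sqrt{V_T}\}>\kappa2^k\Big)\le\frac{12\,\eta z^2}{\kappa^22^k}.
$$

If $\eta\le\kappa^2/(240z^2)$, these probabilities sum to at most $0.1$. When $2^k\le1+S_T<2^{k+1}$ we have $T\le T_k$. So with probability at least $0.9$,

$$
\max\{|U_T|,|W_T|,\sqrt{V_T}\}\le\kappa(1+S_T)\qquad\text{for all }T.
$$

We work on this event. Since $\langle\theta_T,w\rangle=S_T+\langle U_T,w\rangle$, we have $S_T\le RD_T+(1+S_T)/100$. Hence

$$
1+S_T\le2R(1+D_T),\qquad\max\{|U_T|,|W_T|,\sqrt{V_T}\}\le\frac{1+D_T}{50}. \tag{20}
$$

*Step 3: a pathwise identity.* Sum the increments of $|\theta_m+v|^2$ and use $e_m\perp\psi_m$. For every vector $v$, including a random one,

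$$
|\theta_T+v|^2-|v|^2=-2\sum_{m<T}\gamma_mr_m^2\langle e_m,\psi_0-Av\rangle+2W_T+2\langle U_T,v\rangle+V_T. \tag{21}
$$

Suppose that $s_m^2\ge\epsilon$ for all $m\le M$, and let $T\le M$. We use (21) twice.

First let $N=N_{\epsilon/R^2}(\psi_0)\ge1/\sqrt2$, and let $v$ be the corresponding minimizer in (3). Then $|v|\le N$ and $|\langle e_m,\psi_0-Av\rangle|\le s_m^2N/R$. By (20) and (21),

$$
D_T^2-2ND_T\le4N(1+D_T)+\frac{(1+N)(1+D_T)}{25}+\frac{(1+D_T)^2}{2500}.
$$

Thus $D_T\le CN$ for an absolute constant $C$.

Next take $v=-\theta_T$, so that $\psi_0-Av=\psi_T$. Splitting $\psi_T$ along $\varphi$ and its orthogonal complement gives

$$
\langle e_m,\psi_T\rangle\le r_Ts_m^2+s_m\delta_T\le2s_m^2\delta_T/\sqrt\epsilon .
$$

By (20) and (21),

$$
D_T^2\le\frac{8R\,\delta_T(1+D_T)}{\sqrt\epsilon}+\frac{(1+D_T)^2}{25}.
$$

If $D_T\ge1/2$, then $D_T\ge(1+D_T)/3$, and the last inequality implies

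$$
\delta_T\ge\frac{\sqrt\epsilon\,(1+D_T)}{120R}\ge\frac{\sqrt\epsilon\,\widetilde Z_T}{120\,zR}. \tag{22}
$$

If $D_T<1/2$, then $r_T\ge1/2$ and $\delta_T\ge\sqrt\epsilon/2$, so (22) holds in this case too.

*Step 4: counting steps.* By (22) and (20),

$$
\frac{M\eta\epsilon}{(120zR)^2\max_{m\le M}\widetilde Z_m}\le S_M\le2R(1+D_M).
$$

Step 3 gives $\widetilde Z_m\lesssim zN$ and $1+D_M\lesssim N$, with absolute constants. Hence $M\lesssim z^3R^3N^2/(\eta\epsilon)$, which proves the first bound of the theorem. The second follows from $N^2\le R^2/\epsilon$. ∎

## Appendix E. Proof of Theorem 3.6

Let $A_\theta$ be the Jacobian of (6), and put $A=A_0$ and $\beta=\sqrt{3/J}$. We have $|\sigma'|,|\sigma''|\le1$. For $y,y'\in\mathbb R^d$, we also have $\|y\cdot x\|=|y|$ and $\|(y\cdot x)(y'\cdot x)\|\le\sqrt3|y||y'|$. The triangle inequality and Cauchy–Schwarz over the neurons then give

$$
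\|A_\theta\|\le1,\qquad\|A_\theta-A_{\theta'}\|\le\beta|\theta-\theta'|,\qquad\|\psi_\theta-\psi_0-A\theta\|\le\tfrac12\beta|\theta|^2. \tag{23}
$$

Expand $\sigma=\sum_{q\ge1}\sigma_qH_q$ in orthonormal Hermite polynomials. There is no constant term because $\sigma$ is odd. Put $\nu^2=\sum_q\sigma_q^2\in(0,1)$. For unit vectors $y,y'$ we use the identity

$$
\langle H_q(y\cdot x),H_{q'}(y'\cdot x)\rangle=\mathbf 1_{q=q'}(y\cdot y')^q .
$$

It implies $|\langle\sigma(y\cdot x),\sigma(y'\cdot x)\rangle|\le\nu^2|y\cdot y'|$.

It follows that $\|\psi_0\|^2$ has mean $\nu^2$ and variance at most $2\nu^4/d$. The covariance operator of $\psi_0$ has Hilbert–Schmidt norm at most $\nu^2/\sqrt d$, so $\mathbb E\langle\varphi,\psi_0\rangle^2\le\nu^2/\sqrt d$. For large $d$, with probability at least $0.95$,

$$
\nu/2\le r_0\le2,\qquad\ell_0\le3/2. \tag{24}
$$

**Part 1.** Set $w^{(j)}=\alpha_j\mathbf v(\vartheta_j)/\sqrt J$. Then $|w|\le R$, and $Aw$ is an average of $J$ independent functions with mean $\varphi$ and norm at most $R$. Hence $\mathbb E\|Aw-\varphi\|^2\le R^2/J$. By the width assumption, $\|Aw-\varphi\|^2\le\epsilon/8$ with probability at least $0.95$. Assume this event and (24).

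Let $\theta_m$ be the iterates of the nonlinear network. In this part only, $r_m,e_m,\ell_m$ refer to the linearized state $\psi_m^{\rm lin}=\psi_0+A\theta_m$. Write $g(\psi)=e/r$. The iteration has the form of Lemma B.1, with $\omega_m=\eta/r_m$ and

$$
\xi_m=r_mA_{\theta_m}^*\big(g(\psi_{\theta_m})-g(\psi_m^{\rm lin})\big)+(A_{\theta_m}-A)^*e_m .
$$

Suppose the hypotheses of Lemma B.1 hold for $m<T$. By (11) and (24), $r_T\ge\nu/(98R)$. This gives $\omega_T\le r_T/8$ when $c$ is small.

By (11) and Lemma B.1(iv), both $\beta D_T$ and $\beta D_T^2/r_T$ are $O(\beta R^2/\sqrt\epsilon)$. If the constant in $J\ge CR^6/\epsilon^3$ is large enough, both are at most $\epsilon/(320R)$. By (23), the norm is then at least $r_T/2$ on the segment from $\psi_T^{\rm lin}$ to $\psi_{\theta_T}$. Using (8), we obtain

$$
|\xi_T|\le\frac{4\beta D_T^2}{r_T}+\beta D_T\le\frac\epsilon{64R},\qquad|\ell(\psi_{\theta_T})-\ell_T|\le\frac{\beta D_T^2}{r_T}\le\epsilon .
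$$

By induction, the lemma applies up to the first index $T$ with $\ell_T<\epsilon$. By (12), this index is $O(R^5/\epsilon^2)$. At that time the nonlinear network satisfies

$$
\sin^2\angle(\varphi,\psi_{\theta_T})\le2\ell(\psi_{\theta_T})\le4\epsilon.
$$

Replacing $\epsilon$ by $\epsilon/4$ proves Part 1.

**Part 2.** Since $\tanh$ is not a polynomial, we can fix $q\ge2p+1$ with $\sigma_q\ne0$. Constants below depend only on $p$. Consider the test function

$$
\chi(x)=\frac1{\sqrt J}\sum_{j=1}^J\alpha_jH_q(\vartheta_j\cdot x).
$$

We have $\langle\chi,\psi_0\rangle=\sigma_q\|\chi\|^2$, and $\|\chi\|^2$ has mean $1$ and variance at most $2/d$.

Let $\Gamma$ be the covariance operator of $\chi$ conditional on $(\vartheta_j)$. Since $\mathbb E(\vartheta_1\cdot\vartheta_2)^{2q}\le(2q/d)^q$,

$$
\mathbb E\|\Gamma\|_{\rm HS}^2=\frac1{J^2}\sum_{i,j}\mathbb E(\vartheta_i\cdot\vartheta_j)^{2q}\le\frac1J+\Big(\frac{2q}d\Big)^q\lesssim d^{-2p-1}.
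$$

The operator $K=AA^*$ does not depend on the signs $\alpha_j$. It satisfies $\|K\|\le1$ and $\operatorname{tr}K\le d$, so $\|K\|_{\rm HS}\le\sqrt d$. Therefore

$$
\mathbb E|A^*\chi|^2=\mathbb E\operatorname{tr}(K\Gamma)\lesssim d^{-p},\qquad\mathbb E\langle\chi,\varphi\rangle^2\le\mathbb E\|\Gamma\|_{\rm HS}\lesssim d^{-p}.
$$

For large $d$, with probability at least $0.9$, we thus have (24) and

$$
\tfrac12\le\|\chi\|^2\le2,\qquad|A^*\chi|+|\langle\chi,\varphi\rangle|\lesssim d^{-p/2}.
$$

Work on this event, and let $\theta$ satisfy $|\theta|^2\le c'd^p$ and $\|\psi_\theta\|\le4$. For a small enough $c'>0$, (23) and $\beta d^p\le\sqrt{3/d}$ give

$$
|\langle\chi,\psi_\theta\rangle|\ge\frac{|\sigma_q|}2-|A^*\chi||\theta|-\beta|\theta|^2\ge\frac{|\sigma_q|}4 .
$$

On the other hand, splitting $\psi_\theta$ along $\varphi$ gives

$$
|\langle\chi,\psi_\theta\rangle|\le4|\langle\chi,\varphi\rangle|+4\sqrt2\,\sin\angle(\varphi,\psi_\theta).
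$$

For large $d$, it follows that $\sin^2\angle(\varphi,\psi_\theta)>\epsilon_p:=\sigma_q^2/2048$.

It remains to show that standard gradient descent stays in this set of parameters. Whenever $\|\psi_\theta-\varphi\|\le3$, (23) gives, for all $\theta'$,

$$
|\nabla L_{\rm std}(\theta')-\nabla L_{\rm std}(\theta)|\le(1+3\beta)|\theta'-\theta|\le\tfrac32|\theta'-\theta| .
$$

The initial state satisfies $\|\psi_0-\varphi\|\le3$ by (24). By induction, every step with learning rate at most $1$ satisfies

$$
L_{\rm std}(\theta_{m+1})\le L_{\rm std}(\theta_m)-\tfrac14|\theta_{m+1}-\theta_m|^2 .
$$

Hence $\|\psi_{\theta_m}\|\le4$ and, by Cauchy–Schwarz, $|\theta_m|^2\le4mL_{\rm std}(0)\le18m$. Part 2 follows with $c_p=c'/18$. ∎
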